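# A SHORT PROOF OF FINITE LENGTH FOR STOCHASTIC INEXACT DOUGLAS–RACHFORD SPLITTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent analysis of federated learning treats client sampling and approximate local solves as errors in a Douglas–Rachford iteration. Its main theorem gives almost-sure finite length and convergence for nonconvex objectives under Kurdyka–Łojasiewicz (KL) geometry and a conditional concavity hypothesis. We give a short, self-contained proof with unchanged assumptions and constants. One estimate for the forward–backward envelope yields both descent and the required form of the KL inequality. Each residual is then bounded directly by a telescoping term plus an error tail. A separate argument shows that the concavity inequality can be dropped: it is enough that the corrected energy eventually stays at or above its random limit.

## 1 INTRODUCTION

Douglas–Rachford splitting (DRS) admits a decreasing merit function on smooth nonconvex problems with suitable step sizes (Li & Pong, 2016; Themelis & Patrinos, 2020). The paper *A Decentralized Lens on Centralized Federated Learning* (Anonymous authors), called *the source* below, studies DRS with errors bounded only in conditional mean square. Its main result, Theorem 2.3, establishes finite length even though the energy may increase along a trajectory and may have a random limit.

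Deterministic finite-length proofs combine descent, a subgradient bound, and a uniformized KL inequality (Attouch et al., 2013; Bolte et al., 2014). Li et al. (2023) and Qiu et al. (2024) accommodate additive error tails. Fest et al. (2026) use conditioning with finitely many possible limiting values, and the source takes its concavity hypothesis from their argument. Zhang (2026) treats expected descent with a deterministic limiting value. Yang (2026, Theorem 6) permits a random limit for block methods that descend on every path. These restrictions are absent from the source's theorem, and the source's proof is the only earlier one we know.

We keep the outline of descent, KL, and telescoping that the hypotheses suggest, and remove most of the intermediate results (Table 1).

Table 1: Ingredients of the two proofs.

| Task | Source | This paper |
|---|---|---|
| Descent | Minimization formula and comparison point, separate from the slope expansion (Prop. B.2) | One estimate serves both purposes (Lemma A.1) |
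| Slope | Bounds on all Fréchet subgradients, passage to limits, nonemptiness (Prop. B.2) | Ordinary gradients on a dense set |
| KL along a path | Cluster-set properties and uniformization (App. D.4) | KL at one subsequential limit |
| Residual sum | Auxiliary weighted series and three cases (Lemma D.1) | One inequality, (B.3) |
| Step sum | Countable family of truncations (Lemma D.2) | One expectation, (B.4) |

**Contributions.** We prove the source's Theorem 2.3 at full strength, together with its Theorem 2.1, on which it depends. No lemma of the source is assumed. Beyond elementary calculus and probability, we use two facts that the source also uses. A nonnegative supermartingale converges almost surely to a finite limit, and a Lipschitz map between Euclidean spaces is differentiable almost everywhere (Rademacher's theorem). We then remove the concavity inequality in an extension that the short proof does not need. The source's convex theorem is not considered.

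## 2 THE FRAMEWORK AND ITS GUARANTEES

### 2.1 PROBLEM AND ITERATION

Consider minimizing $P$ over the consensus subspace $\Omega=\{\mathbf 1_N\otimes w:w\in\mathbb R^d\}$ of $\mathcal H=\mathbb R^{Nd}$. Assume that $g=\nabla P$ is $L$-Lipschitz and $P_{\inf}=\inf_\Omega P>-\infty$. Denote the orthogonal projector onto $\Omega$ by $\Pi$, and put $Q=I-\Pi$. For $\beta>0$, set $M_\beta(x)=x+\beta g(x)$. The residual and the forward–backward envelope (FBE) are

$$e_\beta(x)=Qx+\beta\Pi g(x),\qquad \mathcal E_\beta(x)=P(x)-\langle g(x),e_\beta(x)\rangle+\frac{\|e_\beta(x)\|^2}{2\beta}.\tag{2.1}$$

The two terms of $e_\beta$ are orthogonal. Hence $e_\beta(x)=0$ exactly when $x\in\Omega$ and $g(x)\in\Omega^\perp$, which is the criticality condition $0\in g(x)+N_\Omega(x)$.

Let $x^k\in\mathcal H$ and $\alpha_k\in[a_0,1]$, with $a_0>0$, be adapted to a filtration $(\mathcal F_k)$. Write $\mathbf E_k=\mathbf E[\,\cdot\mid\mathcal F_k]$ and $e_k=e_\beta(x^k)$. The iteration is

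$$M_\beta(x^{k+1})=M_\beta(x^k)-\alpha_ke_k+\Theta_k,\qquad \mathbf E_k\|\Theta_k\|^2\le\rho\|e_k\|^2+\varepsilon_k^2,\tag{2.2}$$

where $\rho,\varepsilon_k\ge0$ are deterministic and $\sum_k\varepsilon_k^2<\infty$. The parameters satisfy

$$t=\beta L\le 1/16,\qquad c_1\sqrt\rho+c_2\rho\le a_0/8,\tag{2.3}$$

with $c_1=1+\frac{2t}{1-t}+\frac{1+t}{(1-t)^2}$ and $c_2=\frac{1+t}{2(1-t)^2}$.

### 2.2 STATIONARITY

We use exactly the source's constants and corrected energy:

$$a=\frac{a_0}{16\beta},\qquad c_\varepsilon=\frac{c_2+4c_1^2/a_0}{\beta},\qquad r_k=c_\varepsilon\sum_{j\ge k}\varepsilon_j^2,\qquad V_k=\mathcal E_\beta(x^k)+r_k.\tag{2.4}$$

**Theorem 2.1** (Stationarity; source Theorem 2.1)**.** *In the setting of Section 2.1, suppose $\mathbf E|\mathcal E_\beta(x^0)|<\infty$. Then $V_k$ is integrable, $V_k\ge P_{\inf}$, and*

$$V_k-\mathbf E_kV_{k+1}\ge a\|e_k\|^2.\tag{2.5}$$

*Moreover, $\sum_k\mathbf E\|e_k\|^2<\infty$ and $\min_{k\le n}\mathbf E\|e_k\|^2=O((n+1)^{-1})$. Almost surely, $V_k$ and $\mathcal E_\beta(x^k)$ have a common finite limit $V_\infty$, $e_k\to0$, and all cluster points are critical.*

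The proof is in Appendix A.

### 2.3 FINITE LENGTH

Fix a deterministic closed set $\mathcal K\subseteq\mathcal H$ and an exponent $\theta\in[1/2,1)$. Put $\mathcal S=\{z\in\mathcal K:e_\beta(z)=0\}$ and $U_k=V_k-V_\infty$. The main theorem has four further hypotheses.

**Containment.** Almost surely,

$$x^k\in\mathcal K\ \text{ for all }k,\qquad \sup_k\|x^k\|<\infty.\tag{2.6}$$

**Local KL geometry.** Each $z\in\mathcal S$ has a neighborhood $\mathcal U_z$ and constants $c_z,\eta_z>0$ such that

$$\operatorname{dist}(0,\partial\mathcal E_\beta(x))\ge c_z\big(\mathcal E_\beta(x)-\mathcal E_\beta(z)\big)^\theta\tag{2.7}$$

whenever $x\in\mathcal U_z$ and $0<\mathcal E_\beta(x)-\mathcal E_\beta(z)<\eta_z$. Here $\partial$ is the limiting subdifferential. We use only that it contains the gradient wherever the gradient exists.

**Conditional concavity.** With $\varphi(u)=u^{1-\theta}/(1-\theta)$, almost surely for every $k$,

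$$U_k\ge0,\qquad \varphi(U_k)-\mathbf E_k\varphi(U_{k+1})\ge\varphi'(U_k)\,(V_k-\mathbf E_kV_{k+1}),\tag{2.8}$$

under the conventions $\varphi'(0)=+\infty$ and $0\cdot(+\infty)=0$.

**Error tails.**

$$\sum_k\varepsilon_k<\infty,\qquad \sum_k r_k^\theta<\infty.\tag{2.9}$$

**Theorem 2.2** (Finite length; source Theorem 2.3)**.** *Add (2.6)–(2.9) to the hypotheses of Theorem 2.1. Then, almost surely,*

$$\sum_k\|e_k\|<\infty,\qquad\sum_k\|x^{k+1}-x^k\|<\infty,$$

*and $x^k$ converges to a point $x^\infty\in\mathcal S$ satisfying $0\in g(x^\infty)+N_\Omega(x^\infty)$ and $\mathcal E_\beta(x^\infty)=P(x^\infty)=V_\infty$.*

The proof is in Appendix B. Its main step shows that $\|e_k\|-r_k^\theta$ is eventually at most a constant multiple of $\varphi(U_k)-\mathbf E_k\varphi(U_{k+1})$, whose expectations telescope.

## 3 CONVERGENCE WITHOUT THE CONCAVITY INEQUALITY

The gap $U_k$ depends on the future through $V_\infty$, so the second part of (2.8) is not an instance of Jensen's inequality. It can nevertheless be omitted.

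**Theorem 3.1** (The sign of the gap suffices)**.** *Add (2.7) and (2.9) to the hypotheses of Theorem 2.1. The conclusions of Theorem 2.2 hold almost surely on the event that (2.6) holds and $U_k\ge0$ for all large $k$.*

Appendix C proves this by replacing $U_k$ with an adapted upper bound, to which Jensen's inequality applies.

## 4 CONCLUSION

The source's main theorem follows from one envelope estimate, one subsequence argument, and two telescoping sums. Its concavity inequality shortens the proof but is not needed for the result. We have not determined whether the sign condition on the gap can also be removed.

## PROOF GUIDE

| Result | Proof location |
|---|---|
| Envelope estimate; Theorem 2.1 | Appendix A |
| Theorem 2.2 (the main theorem) | Appendix B |
| Theorem 3.1 (not used in Appendices A–B) | Appendix C |

## A NORMALIZATION AND THE COMMON ESTIMATE

### A.1 Reduction to $\beta=1$

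Replace $(P,\beta)$ by $(\beta P,1)$. This leaves $M_\beta$, $e_\beta$, $t$, and the iterates unchanged, and multiplies $\mathcal E_\beta,a,c_\varepsilon,r_k,V_k$ by $\beta$. Condition (2.7) persists with new constants, and (2.8) is homogeneous. We may therefore take $\beta=1$ and drop the subscript.

Since $c_1\ge2$, (2.3) and (2.4) give

$$g\text{ is }\tfrac1{16}\text{-Lipschitz},\qquad\sqrt\rho\le\frac{a_0}{16},\qquad c_\varepsilon\ge\frac{16}{a_0},\qquad a=\frac{a_0}{16}.\tag{A.1}$$

In particular, we have the Taylor bound

$$|P(y)-P(x)-\langle g(x),y-x\rangle|\le\tfrac1{32}\|y-x\|^2.\tag{A.2}$$

Choosing $y=x-e(x)=\Pi(x-g(x))\in\Omega$ shows that $\mathcal E(x)\ge P(y)\ge P_{\inf}$.

### A.2 One estimate for the envelope

The next lemma regroups the expansion (B.8) of the source, starting from the standard completed-square form of the FBE (Themelis et al., 2018). The source uses its expansion only for the slope. We sharpen the remainder bound and use it for descent as well.

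**Lemma A.1** (Envelope increment)**.** *For $x,s\in\mathcal H$ and $v=g(x+s)-g(x)$,*

$$\big|\mathcal E(x+s)-\mathcal E(x)-\langle e(x),s-v\rangle\big|\le\tfrac{17}{32}\|s\|^2.$$

*Proof.* Because $e(x)-g(x)=Q(x-g(x))$,

$$\mathcal E(x)=P(x)-\tfrac12\|g(x)\|^2+\tfrac12\|Q(x-g(x))\|^2.$$

Expand both squares at $x+s$ and use $\|Q(s-v)\|^2=\|s-v\|^2-\|\Pi(s-v)\|^2$. The expression inside the absolute value becomes

$$\big[P(x+s)-P(x)-\langle g(x+s),s\rangle\big]+\tfrac12\big[\|s\|^2-\|\Pi(s-v)\|^2\big].$$

By (A.2), the first bracket has modulus at most $\|s\|^2/32$. The second has modulus at most $\|s\|^2$, since $\|s-v\|^2\le(17/16)^2\|s\|^2\le2\|s\|^2$. □

### A.3 Proof of Theorem 2.1

*Proof.* **Descent.** Put $s_k=x^{k+1}-x^k$, $v=g(x^{k+1})-g(x^k)$, $p=\alpha_k\|e_k\|$, and $q=\|\Theta_k\|$. The update reads $s_k+v=-\alpha_ke_k+\Theta_k$, and $\|v\|\le\|s_k\|/16$. Thus

$$\|s_k\|\le\tfrac{16}{15}(p+q),\qquad\|v\|\le\tfrac1{15}(p+q).\tag{A.3}$$

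Insert $s_k-v=-\alpha_ke_k+\Theta_k-2v$ into Lemma A.1 and multiply by $\alpha_k\le1$:

$$\begin{aligned}\alpha_k\big(\mathcal E(x^{k+1})-\mathcal E(x^k)\big)&\le-p^2+pq+\tfrac2{15}p(p+q)+\tfrac{136}{225}(p+q)^2\\&\le-\tfrac14p^2+\tfrac52pq+q^2\\&\le-\tfrac18p^2+14q^2.\end{aligned}$$

The last step uses $\frac52pq\le\frac18p^2+\frac{25}2q^2$. Dividing by $\alpha_k\ge a_0$ and using $r_k-r_{k+1}=c_\varepsilon\varepsilon_k^2$ gives

$$V_{k+1}\le V_k-A_k+\xi_k,\qquad A_k=\frac{a_0}8\|e_k\|^2+c_\varepsilon\varepsilon_k^2,\qquad\xi_k=\frac{14}{a_0}\|\Theta_k\|^2.\tag{A.4}$$

By (2.2) and (A.1),

$$\mathbf E_k\xi_k\le\frac{a_0}{16}\|e_k\|^2+\frac78c_\varepsilon\varepsilon_k^2.\tag{A.5}$$

Since $V_{k+1}\ge P_{\inf}$, its conditional expectation is defined, and (A.4)–(A.5) give (2.5).

**Limits.** As $V_0$ is integrable, $V_k-P_{\inf}$ is a nonnegative integrable supermartingale. It converges almost surely, and $\mathcal E(x^k)=V_k-r_k$ has the same limit as $V_k$. Summing the expectations of (2.5) yields

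$$a\sum_k\mathbf E\|e_k\|^2\le\mathbf EV_0-P_{\inf}.$$

This gives the rate and shows that $e_k\to0$ almost surely. Cluster points are critical because $e$ is continuous. □

## B PROOF OF THEOREM 2.2

Write $u_+=\max\{u,0\}$ and $b_k=\|e_k\|+r_k^\theta$. The telescoping in Step 2 follows the source and Fest et al. (2026). Step 3 is a case of the conditional Borel–Cantelli lemma, proved by the classical device of dividing by partial sums (cf. Chen, 1978).

*Proof.* **Step 1: The residual controls the gap.** Fix $z\in\mathcal S$, and shrink $\mathcal U_z$ to an open neighborhood on which $\mathcal E-\mathcal E(z)<\eta_z$. Wherever $g$ is differentiable, Lemma A.1 shows that $\mathcal E$ has gradient $(I-Dg(x))^\top e(x)$, whose norm is at most $2\|e(x)\|$. At such points of $\mathcal U_z$, (2.7) gives

$$\big(\mathcal E(x)-\mathcal E(z)\big)_+^\theta\le(2/c_z)\|e(x)\|.\tag{B.1}$$

These points are dense by Rademacher's theorem. Both sides are continuous, so (B.1) holds throughout $\mathcal U_z$.

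Now take a trajectory satisfying (2.6) and the almost-sure conclusions of Theorem 2.1. We claim that there is a finite $C>0$, depending on the trajectory, with

$$(U_k)_+^\theta\le Cb_k\qquad\text{for all large }k.\tag{B.2}$$

Otherwise there are indices $k_j\uparrow\infty$ with $(U_{k_j})_+^\theta>j\,b_{k_j}$. Passing to a subsequence, assume $x^{k_j}\to z$. Closedness of $\mathcal K$ and continuity give $z\in\mathcal S$ and $\mathcal E(z)=V_\infty$. Hence $U_k=\mathcal E(x^k)-\mathcal E(z)+r_k$. By (B.1) and subadditivity of $u\mapsto u_+^\theta$,

$$(U_{k_j})_+^\theta\le(2/c_z)\|e_{k_j}\|+r_{k_j}^\theta\le(1+2/c_z)\,b_{k_j}$$

for large $j$, a contradiction.

**Step 2: The residuals are summable.** Each $\varphi(U_k)$ is integrable, because $0\le U_k\le V_k-P_{\inf}$. Set $\Lambda_k=\varphi(U_k)-\mathbf E_k\varphi(U_{k+1})$. By (2.5) and (2.8),

$$\Lambda_k\ge0,\qquad a\|e_k\|^2\le U_k^\theta\Lambda_k.$$

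This includes $U_k=0$, where finiteness of $\Lambda_k$ forces $e_k=0$. The expectations telescope, so $\sum_k\mathbf E\Lambda_k\le\mathbf E\varphi(U_0)$ and $\sum_k\Lambda_k<\infty$ almost surely. For large $k$, (B.2) gives

$$\big(\|e_k\|-r_k^\theta\big)\,b_k\le\|e_k\|^2\le(C/a)\,\Lambda_k\,b_k.\tag{B.3}$$

Thus $\|e_k\|\le r_k^\theta+(C/a)\Lambda_k$, which also holds when $b_k=0$. By (2.9), $\sum_k\|e_k\|<\infty$ almost surely.

**Step 3: The steps are summable.** Let $h_k=\|e_k\|+\varepsilon_k$ and $H_k=1+\sum_{j\le k}h_j$, with $H_{-1}=1$. From (A.3), (2.2), and (A.1),

$$\mathbf E_k\|s_k\|\le\tfrac{16}{15}\big((1+\sqrt\rho)\|e_k\|+\varepsilon_k\big)\le2h_k.$$

Since $H_k$ is $\mathcal F_k$-measurable,

$$\mathbf E\sum_k\frac{\|s_k\|}{H_k^2}\le2\,\mathbf E\sum_k\frac{h_k}{H_k^2}\le2\,\mathbf E\sum_k\Big(\frac1{H_{k-1}}-\frac1{H_k}\Big)\le2.\tag{B.4}$$

Where $\sum_k\|e_k\|<\infty$, the sequence $H_k$ is bounded by (2.9), so $\sum_k\|s_k\|<\infty$ almost surely there.

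The iterates therefore converge to some $x^\infty\in\mathcal K$. By continuity, $e(x^\infty)=0$ and $\mathcal E(x^\infty)=V_\infty$. Hence $x^\infty\in\mathcal S$ is critical, and (2.1) gives $\mathcal E(x^\infty)=P(x^\infty)$. □

## C PROOF OF THEOREM 3.1

Dereich & Kassing (2021) control undershoots of stochastic gradient descent below a fixed critical level. Here we control the undershoots of an adapted upper bound for the gap, so no level has to be fixed.

*Proof.* Steps 1 and 3 of Appendix B do not use (2.8), and they apply on the event in (2.6) whatever its probability. Only Step 2 needs replacing.

For an integer $n\ge1$, set

$$B_k=\min\{1,(nb_k)^{1/\theta}\},\qquad G_n=\{0\le U_k\le B_k\text{ for all }k\ge n\}.$$

By (B.2) and $U_k\to0$, the events $G_n$ cover the event in the theorem up to a null set. It suffices to fix $n$ and prove $\sum_k\|e_k\|<\infty$ almost surely on $G_n$.

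**An adapted upper bound.** With $A_k,\xi_k$ from (A.4), define for $k\ge n$

$$u_n=B_n,\qquad Y_k=u_k-A_k+\xi_k,\qquad u_{k+1}=\min\{Y_k,B_{k+1}\}.$$

The process $(u_k)$ is adapted, so $\tau=\inf\{k\ge n:u_k<0\}$ is a stopping time. On $G_n$, (A.4) and induction give $u_k\ge U_k\ge0$, and hence $\tau=\infty$.

Let $\pi_k=\mathbb P(Y_k<0\mid\mathcal F_k)$. Since $\{k<\tau,\ Y_k<0\}=\{\tau=k+1\}$,

$$\mathbf E\sum_{n\le k<\tau}\pi_k\le1.\tag{C.1}$$

**One-step estimate.** Put

$$\psi(u)=u_+^{1-\theta},\qquad w_k=\min\{1,(\|e_k\|-r_k^\theta)_+\},\qquad c=\frac{(1-\theta)a_0}{128n}.$$

We claim that, on $\{k<\tau\}$,

$$\mathbf E_k\psi(u_{k+1})+c\,w_k\le\psi(u_k)+32\pi_k.\tag{C.2}$$

The left side is at most $2$, so we may assume $\pi_k\le1/16$. As $u_k,\xi_k\ge0$, we have $Y_k\ge-A_k$, and thus $(Y_k)_+\le Y_k+A_k\mathbf 1_{\{Y_k<0\}}$. Also, (A.5) implies $\mathbf E_k\xi_k\le\frac78A_k$. Therefore

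$$0\le\mathbf E_k(Y_k)_+\le u_k-A_k/8+A_k\pi_k\le u_k-A_k/16.$$

Jensen's inequality on $[0,\infty)$ gives $\mathbf E_k\psi(u_{k+1})\le(u_k-A_k/16)^{1-\theta}$. This proves (C.2) when $w_k=0$.

When $w_k>0$, we have $u_k\ge A_k/16>0$. The tangent-line bound, together with $u_k^\theta\le nb_k$ and $\|e_k\|^2\ge w_kb_k$, gives

$$\psi(u_k)-\mathbf E_k\psi(u_{k+1})\ge\frac{(1-\theta)A_k}{16\,u_k^\theta}\ge\frac{(1-\theta)a_0\|e_k\|^2}{128\,n\,b_k}\ge c\,w_k.$$

This proves (C.2).

**Summation.** Multiply (C.2) by $\mathbf 1_{\{k<\tau\}}$, take expectations, and sum over $k\ge n$. The $\psi$ terms telescope, because $\psi(u_\tau)=0$ when $\tau<\infty$. With (C.1),

$$c\,\mathbf E\sum_{n\le k<\tau}w_k\le\mathbf E\psi(u_n)+32\le33.$$

Hence $\sum_kw_k<\infty$ almost surely on $G_n$. For large $k$ we then have $w_k<1$, so $\|e_k\|\le w_k+r_k^\theta$. By (2.9), $\sum_k\|e_k\|<\infty$, and Step 3 of Appendix B completes the proof. □
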